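# Learning with Balls and Half-Spaces in Fixed Dimension: Votes versus Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether decision lists and linear threshold functions ("votes") of balls or half-spaces can be learned by classifiers of the same kind when the dimension is fixed. The larger class turns out to be the easier one. For inputs with $B$-bit integer coordinates, we give a polynomial-time algorithm that returns a vote of $\mathrm{poly}(r,B,1/\epsilon)$ data-dependent features. Under any distribution and any label noise, its risk is within $\epsilon$ of that of the best Boolean function of $r$ balls, or of $r$ half-spaces. In particular, threshold and ReLU classifiers with one hidden layer are properly learnable in fixed dimension, with polynomially larger width. In contrast, unless NP = RP, decision lists of balls are not properly PAC learnable in dimension three, nor are decision lists of half-spaces in dimension four. In the plane, a sample consistent with a list of $r$ half-planes can be fitted efficiently by a list of $O(r^2)$.

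**Keywords:** decision list machines, linear threshold functions, data-dependent features, sample compression, proper learning, hardness of learning

## 1. Introduction

The decision list machine (DLM) was introduced by Marchand and Sokolova (2005) as a more expressive relative of the set covering machine (Marchand and Shawe-Taylor, 2002). Both look for a classifier made of few balls or half-spaces. For the set covering machine the search has a guarantee: if a conjunction of $r$ features fits $m$ examples, greedy covering finds one with $O(r\log m)$ features (Haussler, 1988). No such guarantee was given for the DLM. Its authors also considered going on to linear threshold functions of the features, which we call *votes*. They judged this unpromising because sparse votes are generally hard to find.

Fixed dimension is the natural place to test these expectations, since all balls and half-spaces can then be enumerated on a sample. There, conjunctions are learnable by conjunctions (Blumer et al., 1989), and arbitrary Boolean combinations are learnable by richer hypotheses (Bshouty et al., 1998). Neither fact tells us whether a short list or a sparse vote can be found.

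We show that, of the three nested classes, it is the middle one that is hard.

- **Votes are learnable in every fixed dimension** (Theorem 2). On $B$-bit inputs, a vote of $\mathrm{poly}(r,B,1/\epsilon)$ balls can be found in polynomial time that competes, to within $\epsilon$, with every Boolean function of $r$ balls. The same holds for half-spaces. We assume nothing about margins, target weights or noise, and we allow the asymmetrical losses that Marchand and Sokolova asked about.
- **Decision lists of balls are not learnable by such lists in dimension three, unless NP = RP** (Theorem 4). Even when a DLM of $m^{\epsilon}$ data-dependent balls fits the sample, one cannot efficiently find a list of $m^{1-\epsilon}$ arbitrary balls, holes and half-spaces with $m^{1-\epsilon}$ errors. Thus trading accuracy against size does not rescue the DLM. For half-spaces the same is true in dimension four.
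- **Decision lists of half-planes are learnable by such lists** (Theorem 5). If $r$ rules fit the sample, we can efficiently find $O(r^2)$ that do.

The polynomials in the first result have degrees that grow with the dimension $n$. Its features are specified by up to $n+2$ examples, rather than the two or three used by the DLM. The second result concerns inverse-polynomial error rates. Section 7 discusses earlier work and the origin of our tools.

## 2. Decision Lists and Votes

Labels and features take values in $\{-1,+1\}$, and a feature *fires* where it equals $+1$. A half-space, ball or hole fires on, respectively, one side of a hyperplane, the inside of a Euclidean sphere, or its outside. Unless stated otherwise, the input space is the grid
$$X=\mathbb Z^n\cap[-2^B,2^B]^n,\qquad B\ge1 .$$
The dimension $n$ is fixed, and hidden constants may depend on it.

A *decision list* is a sequence of rules $(h_i,b_i)$ with a default label. It outputs $b_i$ for the first feature $h_i$ that fires, and we say that this rule *captures* the input. An *alternation* is a pair of consecutive rules with different outputs. As in the DLM, a ball in a list is *data-dependent* if its center is a training example whose label is the output of the rule. Its radius can then be set just short of the nearest example outside it.

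A *vote* is a classifier $\operatorname{sgn}(\sum_j w_jh_j-\theta)$ with arbitrary real weights, where $\operatorname{sgn}0=+1$. Every decision list is a vote of the same features.

Misclassifying an example with label $y$ costs $p_y\in[0,1]$. The risk $R(f)$ is the expected cost under the unknown distribution, and $R_S(f)$ is the average cost on the training set $S$. Outside Section 4 both costs are 1.

A learner is *proper* if it outputs a list when the targets are lists, and a vote when they are votes. The size of its output is limited only by its running time. That time must be polynomial in the target size $r$, in $B$, and in the inverses of the accuracy and confidence parameters $\epsilon$ and $\delta$.

## 3. Data-Dependent Features

### 3.1 Describing a Feature by Examples

The map $x\mapsto(x,\|x\|^2)$ turns balls, holes and half-spaces of $\mathbb R^n$ into half-spaces of $\mathbb R^{n+1}$, and conversely. It sends $X$ into a grid with $O(B)$-bit coordinates. A hole is a negated ball, and on $X$ a half-space agrees with a large ball. Hence a vote of lifted half-spaces is a vote of balls. In this section and the next we may therefore treat only half-spaces on a grid $X\subset\mathbb Z^d$, with $d=n$ for half-spaces and $d=n+1$ for balls.

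Given a half-space $h$, take the vector $(w,\theta)$ of least norm such that $h(x_i)(w\cdot x_i+\theta)\ge1$ on every training example. By the optimality conditions and Carathéodory's theorem, it is also the least-norm solution of some $d+1$ of these constraints. So, on $S$, every half-space agrees with one specified by $d+1$ example indices and $d+1$ signs. Let $\mathcal H_S$ be this set of at most $(2m)^{d+1}$ features, where an infeasible specification stands for a constant.

### 3.2 Products of Features

For a real function $f$ on $X$, let $\|f\|$ be the least value of $\sum_j|w_j|$ over all representations $f=\sum_jw_jh_j$ by half-spaces. Constants count as half-spaces. The indicator of a single point is half the difference of two parallel half-spaces, so
$$\|f\|\le|X|\max_x|f(x)|. \tag{1}$$

Every half-space $h$ equals $\operatorname{sgn}\ell$ for an affine $\ell$ with $1\le|\ell|\le M$ on $X$, where $M=2^{O(B)}$. To see this, take a vertex of the polyhedron $\{\ell: h(x)\ell(x)\ge1\ \forall x\in X\}$ and apply Cramer's rule.

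Let $k\le d+1$ be odd, let $g$ be a standard Gaussian vector in $\mathbb R^k$, and let $\Phi$ be the normal distribution function. For $v\ne0$ we have $\mathbf E\operatorname{sgn}((g+a)\cdot v)=2\Phi(a\cdot v/\|v\|_2)-1$. Differentiating once in each $a_i$ at $a=0$ gives
$$\mathbf E\,[\,g_1\cdots g_k\operatorname{sgn}(g\cdot v)\,]=\kappa\,\frac{v_1\cdots v_k}{\|v\|_2^k},\qquad \kappa=2\Phi^{(k)}(0). \tag{2}$$
Since $k$ is odd, $\kappa\neq0$.

Now take half-spaces $h_i=\operatorname{sgn}\ell_i$ as above, for $i\le k$. Put $\sigma_k=1$ and $A=M|X|$, and define
$$I(x)=\int_{[1/A,A]^{k-1}}\mathbf E\Big[g_1\cdots g_k\operatorname{sgn}\Big(\sum_i g_i\sigma_i\ell_i(x)\Big)\Big]\prod_{i<k}\frac{d\sigma_i}{\sigma_i}.$$
There are finitely many half-spaces on $X$, so $I$ is a finite linear combination of them, and $\|I\|\le(2\ln A)^{k-1}=O(B^{k-1})$.

Apply Equation 2 and substitute $u_i=\sigma_i|\ell_i(x)|/|\ell_k(x)|$. We obtain
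$$I(x)=\kappa\,h_1(x)\cdots h_k(x)\int_{\Omega_x}(1+\|u\|_2^2)^{-k/2}\,du ,$$
where $\Omega_x$ is a box in the positive orthant that contains $[1/|X|,|X|]^{k-1}$.

Over the whole orthant the integral is a positive constant $c$. The marginal of the integrand in each coordinate is proportional to $1/(1+u_i^2)$, so the part outside $\Omega_x$ is $O(1/|X|)$. Thus $I/(\kappa c)$ differs from $h_1\cdots h_k$ by $O(1/|X|)$ everywhere. By Equation 1, the difference has norm $O(1)$.

For an even number of factors we append the constant half-space $+1$. Hence
$$\|h_1\cdots h_k\|=O(B^d)\qquad\text{for all }k\le d. \tag{3}$$

### 3.3 Boolean Functions of Features

Let $f$ be any Boolean function of half-spaces $h_1,\dots,h_r$. Add $d+1$ hyperplanes bounding a simplex that contains $X$. Then move all the hyperplanes into general position and off $X$, without changing any feature on $X$. Now $f=\sum_P\pm\mathbf 1_P$ on $X$, where $P$ runs over the bounded cells of the arrangement.

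The Brianchon–Gram relation states that every polytope satisfies
$$\mathbf 1_P=\sum_F(-1)^{\dim F}\mathbf 1_{T_F}.$$
Here $F$ runs over the nonempty faces, and $T_F$ is the intersection of the facet half-spaces whose boundaries contain $F$.

In general position, each $\mathbf 1_{T_F}$ is a product of at most $d$ factors $(1\pm h_i)/2$. By Equation 3 it has norm $O(B^d)$. There are $O(r^d)$ pairs $(P,F)$, because every face contains one of the $O(r^d)$ vertices and each vertex belongs to at most $4^d$ pairs. This proves the following.

**Theorem 1** *Every Boolean function $f$ of $r$ half-spaces on the $B$-bit grid in $\mathbb Z^d$ satisfies $\|f\|\le W$, where $W=C_d\,(rB)^d$ and $C_d$ is a positive integer depending only on $d$.*

## 4. A Risk Bound for Votes

Theorem 1 implies that, however the examples are weighted, some single feature has at least $1/W$ times the correlation with the labels that $f$ has. If $f$ fits the sample, AdaBoost (Freund and Schapire, 1997) therefore finds a consistent vote of $O(W^2\log m)$ features. For noisy data and unequal costs we use the algorithm of Figure 1.

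> **Algorithm BuildVote**$(S,p_{+1},p_{-1},W,T)$
>
> **Input:** examples $(x_i,y_i)$ for $i\le m$, two costs, a number $W\ge1$, and a perfect square $T$.
>
> **Output:** a vote of $T$ features from $\mathcal H_S$.
>
> **Initialization:** $q_i=1$ for all $i$, and $\tau=1/((1+W)\sqrt T)$.
>
> 1. For $t=1,\dots,T$:
>    - choose $h_t\in\mathcal H_S$ to maximize $\sum_ip_{y_i}q_iy_ih_t(x_i)$;
>    - replace each $q_i$ by the point of $[0,1]$ nearest to $q_i+\tau\,(1-Wy_ih_t(x_i))$.
> 2. Let $F=(W/T)\sum_th_t$.
> 3. Return the classifier $\hat f=\operatorname{sgn}(F-\theta)$ with the least $R_S$.
>
> Figure 1: The learning algorithm for votes

Let $q_{t,i}$ be the weight of example $i$ at the start of round $t$, and let $e_{t,i}=1-Wy_ih_t(x_i)$. For any $q\in[0,1]$,
$$(q_{t+1,i}-q)^2\le(q_{t,i}-q)^2+2\tau(q_{t,i}-q)e_{t,i}+\tau^2(1+W)^2 .$$
Summing over $t$ gives $\sum_t(q-q_{t,i})e_{t,i}\le(1+W)\sqrt T$. Maximizing over $q$, we get
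$$\max\{0,\,1-y_iF(x_i)\}\le\frac1T\sum_tq_{t,i}e_{t,i}+\frac{2W}{\sqrt T}. \tag{4}$$

If $f$ is a classifier with $\|f\|\le W$, the choice of $h_t$ gives
$$\sum_ip_{y_i}q_{t,i}e_{t,i}\le\sum_ip_{y_i}q_{t,i}\,(1-y_if(x_i))\le2mR_S(f). \tag{5}$$
A uniformly random $\theta\in[-1,1]$ misclassifies example $i$ with probability at most half the left side of Equation 4. Together with Equation 5, this shows that the best threshold achieves
$$R_S(\hat f)\le R_S(f)+W/\sqrt T .$$

To pass to the true risk we use sample compression (Littlestone and Warmuth, 1986). The output is described by $k=(d+1)T$ example indices, $k$ signs and one of $T+2$ thresholds. For a fixed description, at least $m-k$ examples are independent of the classifier. Suppose $k\le m/2$. Hoeffding's inequality and a union bound give, with probability at least $1-\delta/2$,
$$R(\hat f)\le R_S(\hat f)+\frac km+\sqrt{\frac{k\ln(2m)+\ln(2(T+2)/\delta)}{m}} .$$
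One more application of Hoeffding's inequality, to the best $f$, completes the proof of our first main result.

**Theorem 2** *Fix $n$. Let $\mathcal F_r$ be the class of all Boolean functions of $r$ half-spaces ($d=n$), or of $r$ balls ($d=n+1$), on the $B$-bit grid. Run **BuildVote** with the value $W=O((rB)^d)$ given by Theorem 1. For every distribution on labeled examples and all costs in $[0,1]$, with probability at least $1-\delta$,*
$$R(\hat f)\le\min_{f\in\mathcal F_r}R(f)+\frac W{\sqrt T}+O\left(\sqrt{\frac{T\ln(2m)+\ln(1/\delta)}m}\right).$$
*The running time is polynomial in $m$, $T$, $r$ and $B$. Taking $T$ of order $(W/\epsilon)^2$ shows that votes of half-spaces, and votes of balls, are properly and agnostically learnable.*

A vote of half-spaces is a threshold network with one hidden layer. It is also a ReLU classifier with one hidden layer, because $\operatorname{sgn}\ell=\max(\ell+1,0)-\max(\ell-1,0)-1$ whenever $|\ell|\ge1$.

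Conversely, consider a network of $r$ threshold or ReLU units. Suppose that the outputs of one layer are affine on every cell, of any dimension, of an arrangement of $s$ hyperplanes. Adding the zero sets of the next layer's inputs on each cell gives $O(rs^n)$ hyperplanes with the same property for that layer. At constant depth, the sign of the output is therefore a Boolean function of $r^{O(1)}$ half-spaces.

**Corollary 3** *In fixed dimension, on $B$-bit inputs, threshold and ReLU classifiers of fixed depth with $r$ units and arbitrary weights are agnostically learnable by networks with one hidden layer, in time $\mathrm{poly}(r,B,1/\epsilon,\log(1/\delta))$.*

## 5. Decision Lists of Balls in Three Dimensions

We now reduce satisfiability to learning a list. Each node of a large monotone circuit will become a few *walls*, which are rows of very close pairs of oppositely labeled examples. A short list can classify a wall only with a sphere that follows it. Such a sphere encloses other walls, and these must be dealt with earlier.

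### 5.1 A Monotone Circuit with a Large Gap

Let $\psi$ be a 3-CNF formula on $N$ variables. Put $k=N(N+3)$ and let $K\ge2k$ be a power of two. We build, in randomized time $K^{O(1)}$, a circuit $C$ with $K$ inputs and two-operand AND and OR gates, such that:

- **(a)** if $\psi$ is satisfiable, then $C$ accepts some set of at most $k$ inputs;
- **(b)** otherwise, except with probability $2^{-K}$, it accepts no set of at most $K/2$ inputs.

Encode an assignment to the first $i$ variables as an integer $u\in[2^i,2^{i+1})$, said to be at *level* $i$. Let the values $\Gamma(u)\in\{1,\dots,K\}^{N+3}$ be uniform and $K$-wise independent. A random polynomial of degree less than $K$ over the field of size $K^{N+3}$ provides such values.

Given a set $Y$ of inputs, declare $1$ *alive*. Declare $u>1$ alive if $\lfloor u/2\rfloor$ is alive and all entries of $\Gamma(u)$ lie in $Y$. The probability that some $Y$ with $|Y|\le K/2$ contains the entries of $K$ different integers is at most
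$$2^K\,2^{(N+1)K}\,2^{-(N+3)K}=2^{-K}.$$
Outside this event, every such $Y$ leaves fewer than $K$ integers alive at each level. One of the first $NK^2$ primes gives them distinct residues, since the product of their differences has fewer than $NK^2$ prime factors.

For each level $i$, each of these primes $p$ and each residue $\rho$, the circuit has a *register* $G(i,p,\rho)$. It has one wire for each bit position $j$ and bit value $b$. This wire is intended to be on exactly when some alive $u\equiv\rho\pmod p$ at level $i$ has bit $j$ equal to $b$. At level 0 the wires are constants.

Let $\pi$ be a Boolean circuit on the bits of $u$. Push its negations to the inputs, feed the literals from a register $G$, and take the AND with the wire saying that the leading bit is 1. Call the resulting monotone circuit $\pi[G]$. It is off when all wires of $G$ are off, and it equals $\pi(u)$ when $G$ holds exactly the bits of $u$.

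Define wire $(j,b)$ of $G(i+1,p,\rho)$ to be
$$\bigwedge_{p'}\ \bigvee_{\rho'}\ \bigvee_{e\in\{0,1\}}\Big(\pi_e[G']\wedge\bigwedge_{t\le N+3}\ \bigvee_{y\le K}\big((y\in Y)\wedge\pi_{e,t,y}[G']\big)\Big),\qquad G'=G(i,p',\rho').$$
Here $\pi_e(u)$ tests that $2u+e\equiv\rho\pmod p$ and that bit $j$ of $2u+e$ is $b$. The circuit $\pi_{e,t,y}(u)$ tests that entry $t$ of $\Gamma(2u+e)$ is $y$. The output of $C$ is $\bigwedge_{p'}\bigvee_{\rho'}\psi[G(N,p',\rho')]$.

By monotonicity and induction, every wire that is intended to be on is on. Taking for $Y$ the entries of $\Gamma$ along a satisfying assignment proves (a).

Now let $|Y|\le K/2$, and suppose the registers at level $i$ have their intended values. For a prime $p'$ that separates the alive integers, each register $G(i,p',\rho')$ is entirely off or holds exactly one alive integer. The term for $p'$ then has exactly the intended value. By induction no other wire is on, and the same argument applies to the output. This proves (b).

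Finally, replace the constants 0 and 1 by the AND and the OR of all inputs. This preserves (a) and (b).

### 5.2 A Tree of Circuits

Fix a small $\gamma>0$. Let $K$ be the least power of two that is at least $\max\{2k,k^{1/\gamma}\}$. Let $J$ be the least integer with $K^{\gamma J}\ge|C|$, where $|C|$ counts gates and inputs. Put $Z=K^J$. Since $J$ is bounded in terms of $\gamma$, the number $Z$ is polynomial in $N$.

Arrange copies of $C$ in a $K$-ary tree, with $K^j$ copies at each depth $j=0,\dots,J-1$. Each input of a copy becomes an AND node whose two operands are the output of the corresponding child copy. The $Z$ inputs at the last depth are called *leaves*, and their operands are a dummy node.

Number the nodes $1,\dots,V$ and the dummy $V+1$, so that the top output is node 1 and every node precedes its operands. Note that $V\le Z^{1+\gamma}$.

If $\psi$ is satisfiable, follow the accepted inputs from (a) down the tree and collect the true nodes. This gives a set $U$ with
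$$|U|\le|C|\,k^J\le Z^{2\gamma}.$$
It contains node 1, the non-dummy operands of each of its AND nodes, and an operand of each of its OR nodes.

We also set
$$L=\lfloor Z/2^{J+1}\rfloor,\qquad \epsilon_0=\frac{2^{-J}}{64\,J\,|C|}=\Omega(Z^{-\gamma}).$$

### 5.3 The Examples

Let $\Lambda=\max\{L,3V+3\}$, $\eta=\Lambda^{-10}$ and $\lambda=\Lambda^{-30}$. Let $\xi=\Lambda^{-c_0}$ for a sufficiently large absolute integer $c_0$. We assume that $N$, and hence $\Lambda$, is large, and we write $(x,y,z)$ for points of $\mathbb R^3$.

For $3\le t\le3V+3$, define the lower and upper *sites*
$$A_t=(t,\ 0,\ -\eta\,(t\bmod3)),\qquad A'_t=(0,\ t,\ 1+\eta\,(t\bmod3)).$$
The isometry $(x,y,z)\mapsto(y,x,1-z)$ exchanges them. We describe the lower walls, and the upper walls are their images.

A node $v$ with operands $v_1,v_2$ has two *gadgets*, each given by a triple $(a,b,c)$:

- the first is $(3v,\,3v+1,\,3v_1)$ for an OR node and $(3v,\,3v+2,\,3v_1)$ for an AND node;
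- the second is $(3v+1,\,3v+2,\,3v_2)$.

For a gadget, consider the polynomial
$$(x-a)(x-b)+y^2-2cy+z^2+\big(c^2-ab-\tfrac54\big)z .$$
It equals $(t-a)(t-b)$ at $(t,0,0)$ and $(t-c)^2-\frac14$ at $(0,t,1)$. Add an affine function of $x$ and $z$ to obtain a polynomial $q$ with
$$q(A_a)=0,\qquad q(A_b)=-\eta/4,\qquad q(A'_c)=-1/4. \tag{6}$$
This linear system has determinant $b-a+o(1)$ in absolute value, so the added coefficients are $O(\eta\Lambda^3)$. Consequently
$$q(A_t)=(t-a)(t-b)+o(1),\qquad q(A'_t)=(t-c)^2-\tfrac14+o(1). \tag{7}$$

Let $z_a$ be the height of $A_a$, and put $q^\pm=q\pm(z-z_a)/2$. Equations 6 and 7 give three facts.

- At every site other than $A_a$, we have $|q^\pm|\ge\eta/4$.
- The sites with $q^-<0$ are $A'_c$ and, if $b=a+2$, also $A_{a+1}$.
- If $b=a+1$, the only site with $q^+<0$ is $A_b$.

Since $c\ge3v+3$, we have $c^2-ab\ge16$. So the balls $q^\pm<0$ have their centers below the height $-7$.

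Each wall has $8\Lambda$ *base points*, indexed by $s\in\{\lambda,2\lambda,\dots,8\Lambda\lambda\}$. There are three kinds.

1. Each gadget has an **arc** at $A_a$. Let $\nu$ be the horizontal part of the gradient of $q$ at $A_a$, and let $\nu^\perp$ be its horizontal rotation by a right angle. The base points are $A_a-s(\nu^\perp+s\nu)/(1+s^2)$. They are distinct points of the circle $\{q=0,\ z=z_a\}$.
2. Each node has a **guard**, with base points $A_{3v+2}+(s,s^2,0)$.
3. There are two **locks**, which are not duplicated by the isometry. Their sites are $E=(\frac72+2\Lambda^3,\,-\Lambda^3,\,z)$ for $z\in\{-1,2\}$. Their base points $E+(2s,-s,s^2)$ lie in the plane $x+2y=\frac72$.

Every wall lies within $O(\lambda\Lambda^2)$ of its site. At the sites of the locks, every $q$ and $q^\pm$, lower or upper, lies between $\Lambda^6$ and $6\Lambda^6$.

Each base point $P$ gives a *pair* of examples: $P+\xi\mathbf e$ with label $+1$, and $P-\xi\mathbf e$ with label $-1$. Here $\mathbf e=(0,0,1)$ for all arcs and guards, lower and upper, and $\mathbf e=(1,0,0)$ for locks. We round the examples to $\xi^2\mathbb Z^3$. After rescaling, they have integer coordinates of $O(\log\Lambda)$ bits.

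A copy of $C$ owns the six walls of each of its nodes, and the top copy also owns the locks. The distribution $D$ chooses, each uniformly, a depth, a copy at that depth, one of its at most $8|C|$ walls, and an example of that wall.

### 5.4 Satisfiable Formulas Give Short Lists

On the circle of a lower gadget, $q^\pm$ vanishes and its vertical derivative exceeds 13. So the ball $q^\pm<0$ contains exactly the negative examples of the arc. Apart from these, it contains precisely the walls whose sites it contains.

Once those walls have been captured, two rules *clear* the arc. The first is this ball, with output $-1$. The second is a ball of radius $1/2$ around the remaining positive examples. For upper arcs the labels are exchanged.

Process the nodes of $U$ in decreasing order, clearing lower and upper arcs alike.

- At an AND node, clear the second arc with $q^-$, and then the first with $q^-$.
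- At an OR node with $v_1\in U$, clear the first arc with $q^-$.
- At any other OR node, clear the second arc with $q^-$, and then the first with $q^+$.

By the facts in Section 5.3, each ball encloses only walls that have already been cleared.

At the end, the arc at $A_3$ is gone. The half-space $x+2y<\frac72$ then captures only the negative examples of the locks, and two small balls capture the positive ones. All remaining pairs straddle six horizontal planes, so twelve half-spaces taken from top to bottom finish the list. It has risk 0 and $O(Z^{2\gamma})$ rules.

### 5.5 Unsatisfiable Formulas Do Not

Suppose that $C$ accepts no set of at most $K/2$ inputs. Suppose also that some list of at most $L$ balls, holes and half-spaces has risk at most $\epsilon_0$. We derive a contradiction.

**Good walls.** Call a wall *good* if at least half of its pairs are classified correctly at both points. Call a copy *spoiled* if it owns a wall that is not good. Such a wall has error rate above $1/4$. Hence the fraction of spoiled copies at each depth is at most $32J|C|\epsilon_0=2^{-J-1}$. In particular, the top copy is not spoiled.

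For a correctly classified pair, the first rule that fires on either point fires on only one of them. A good wall has at least $4\Lambda\ge4L$ such pairs, so one rule plays this role for four of them. Choose such a rule and call it the *opener* of the wall.

Say that a rule *covers* a wall if it fires on all of its examples. A rule that covers a good wall must come strictly after that wall's opener.

**The shape of an opener.** Up to its boundary, an opener fires where $Q<0$, for a polynomial $Q(P)=\alpha\|P\|^2+w\cdot P+\theta$ whose coefficient vector has unit norm. Since it splits four pairs, $|Q|\le\xi\Lambda^{O(1)}$ at four base points.

Let $H$ be the matrix with rows $(\|P\|^2,P,1)$ for these points, with denominators cleared. Its entries are integers of size $\Lambda^{O(1)}$. The product of the nonzero eigenvalues of $H^{\top}H$ is a positive integer, so each of them is at least $\Lambda^{-O(1)}$. Therefore $Q$ is within $\xi\Lambda^{O(1)}$ of a polynomial $\tilde Q$ of the same form that vanishes at the four points. None of these exponents depends on $c_0$.

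For an arc, subtracting a multiple of $q$ from $\tilde Q$ leaves an affine function that vanishes on the plane of the arc. Hence
$$\tilde Q=\alpha q+\beta(z-z_a).$$
We rescale $Q$ and $\tilde Q$ by a positive factor so that $\max\{|\alpha|,|\beta|\}=1$.

For a guard or lock, $\tilde Q$ restricts to a polynomial in $s$ of degree at most four, with no cubic term and four positive roots. This polynomial must be zero. It follows that $\tilde Q$ is a multiple of the equation of the wall's plane, and we rescale so that the multiple is $\pm1$.

In both cases the scale factor is at most $\Lambda^{O(1)}$. For large $c_0$, the coefficients of $Q-\tilde Q$ are thus at most $\lambda$. The value of $Q$ at an example then differs from the value of $\tilde Q$ at the corresponding site by $O(\lambda\Lambda^6)<\eta^2$. We conclude:

$$\text{the opener covers every wall at whose site }\tilde Q\le-\eta^2. \tag{8}$$

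**Early walls.** Let $j^*$ be the position of the earlier of the two lock openers. Call a good wall *early* if its opener comes before position $j^*$. Such an opener covers neither lock.

No guard is early. Indeed, the locks lie on opposite sides of its plane, so by Equation 8 its opener covers one of them.

Now take an early arc, which by symmetry we may assume is a lower one. At the site $E$ of one of the locks, $\beta(z-z_a)\le-|\beta|/2$. Equation 8 then forces $\alpha q(E)>|\beta|/2-\eta^2$, and so
$$\alpha\ge\Lambda^{-7}. \tag{9}$$
There are two cases.

- If $\beta\ge0$, then $\tilde Q(A_b)\le-\alpha\eta/4$, so the opener covers the wall at $A_b$.
- If $\beta<0$, then $\tilde Q(A'_c)\le-\alpha/4$, so it covers the wall at $A'_c$, if there is one. When $b=a+2$, we also have $\tilde Q(A_{a+1})\le-\alpha/2+\eta$, so it covers the wall at $A_{a+1}$.

The first case is impossible when $A_b$ holds a good guard, since that guard would be early.

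**Counting rules.** Call a node *reached* if some rule at a position at most $j^*$ covers its first arc, lower or upper. Node 1 is reached, because $\pm(x+2y-\frac72)$ is at most $-\frac12$ at $A_3$ or at $A'_3$.

Let $v$ be a reached node of an unspoiled copy. One of its first arcs is then early. Suppose that $v$ is not a leaf.

- If $v$ is an AND node, the two cases show that $v_1$ is reached and that the second arc is early. Hence $v_2$ is reached too.
- If $v$ is an OR node, then either $v_1$ is reached, or the second arc is early and $v_2$ is reached.

So, in an unspoiled copy whose output is reached, $C$ accepts the set of reached inputs. There are therefore more than $K/2$ of them.

For $j<J$, let $a_j$ be the fraction of copies at depth $j$ whose output is reached. Let $a_J$ be the fraction of leaves that are reached and lie in unspoiled copies. Then $a_0=1$ and
$$a_{j+1}\ge\tfrac12\,(a_j-2^{-J-1}),$$
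so $a_J>2^{-J-1}$. Thus more than $L$ leaves have an early first arc.

By Equation 9, the opener of such an arc for a leaf $v$ is a ball. The first two coordinates of its center are within $o(1)$ of $3v+1$ and $3V+3$, in some order. Different leaves therefore have different openers. The list has more than $L$ rules, which is the desired contradiction.

### 5.6 Training Sets and Data-Dependent Balls

In the satisfiable case, each of the $O(1)$ half-spaces in our list can be replaced by a ball of radius $\Lambda^{O(1)}$ that captures the same examples.

Consider a proper learner with running time $(rB/\epsilon)^{c}$ at constant confidence. Run it on $D$ with $r=O(Z^{2\gamma})$ and accuracy $\epsilon_0$, and stop it at its time bound. If $\gamma<1/(4c)$, its output has fewer than $L$ rules. The support of $D$ has polynomial size, so we can compute the risk of the output. By Sections 5.4 and 5.5, comparing this risk with $\epsilon_0$ decides satisfiability with bounded error.

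For a statement about training sets, let $\gamma=\epsilon/3$ and draw $m_0=\lceil Z^{1+2\gamma}\rceil$ examples from $D$. On the support of $D$ there are $\exp(O(Z\log Z))$ distinct lists of at most $L$ rules. A list of risk above $\epsilon_0$ makes fewer than $\epsilon_0m_0/2$ training errors with probability at most
$$\exp(-\epsilon_0m_0/8)=\exp(-\Omega(Z^{1+\gamma})).$$
In the unsatisfiable case, with high probability, every such list therefore makes $\Omega(Z^{1+\gamma})$ errors. Adding examples cannot reduce this number.

We add $O(V)$ examples, independent of the satisfying assignment, to make the list of Section 5.4 data-dependent.

1. Add the centers of all balls $q^\pm<0$, rounded to the grid. Rounding moves the spheres too little to change what they capture. The lower centers have $z<-6$ and get label $-1$, while the upper ones have $z>7$ and get label $+1$. These labels are the outputs of the corresponding rules. Two horizontal half-spaces at the head of the list capture all these centers.
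2. Center each small ball at a sampled example that it captures, or delete it if there is none.
3. Replace each half-space by a large ball, with distinct distant centers. Add each center as an example with the rule's label, and capture it by a tiny ball at the very top of the list.

The final sample has $m\le2m_0$ examples. For large $N$ we have $O(Z^{2\gamma})\le m^\epsilon$ and $m^{1-\epsilon}=o(Z)$.

The construction embeds in any higher dimension, and the lifting of Section 3.1 transfers it to half-spaces in $\mathbb R^4$. Since NP $\subseteq$ BPP implies NP = RP, we have proved our second main result.

**Theorem 4** *Assume NP $\ne$ RP. Fix $n\ge3$ and $0<\epsilon<1/2$.*

1. *Decision lists of balls in dimension $n$ are not PAC learnable in polynomial time by decision lists of balls, holes and half-spaces.*
2. *Consider samples of $m$ examples in $\mathbb Z^n$, with $O(\log m)$-bit coordinates, that are consistent with a list of at most $m^\epsilon$ data-dependent balls. No randomized polynomial-time algorithm returns, with probability at least $2/3$ on every such sample, a list of at most $m^{1-\epsilon}$ balls, holes and half-spaces with at most $m^{1-\epsilon}$ training errors.*

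*For $n\ge4$, both statements also hold when the target list and the returned list consist of arbitrary half-spaces.*

On these same samples, Section 4 finds a consistent vote of $m^{O(\epsilon)}$ features in polynomial time.

## 6. Decision Lists of Half-Planes

For half-planes, the algorithm of Figure 2 succeeds. The inputs may here be arbitrary points of $\mathbb R^2$.

> **Algorithm PeelDLM**$(S)$
>
> **Input:** a sample consistent with some decision list of half-planes.
>
> **Output:** a consistent decision list.
>
> **Initialization:** the empty list, and $b=+1$.
>
> 1. If the remaining examples all have one label, make it the default and stop.
> 2. Let $H$ be the convex hull of the remaining examples with label $-b$.
> 3. Cover the remaining examples outside $H$ by as few half-planes disjoint from $H$ as possible. Append these with output $b$, and remove the covered examples.
> 4. Replace $b$ by $-b$ and go to step 1.
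>
> Figure 2: The learning algorithm for lists of half-planes

For a point outside $H$, the directions that separate it from $H$ form an arc of the circle. Step 3 asks for the fewest directions that meet all these arcs. This takes polynomial time: try a direction in each gap between consecutive endpoints, and treat the remaining arcs greedily as intervals.

Suppose that the target has $r$ rules and $k$ alternations. Once the examples captured by its earlier blocks of equal outputs are gone, the next phase with the right label removes all examples captured by the next block. So there are at most $k+2$ phases.

We claim that $3r$ directions suffice in each phase. Color each vertex of $H$ by the target rule, or default, that captures it. The regions of the $r+1$ colors are convex and disjoint, so no two colors occur in the cyclic pattern $i,j,i,j$. At most $2r$ edges of $H$ therefore join different colors, where a segment counts as having two edges. Take the outer normals of these edges. For each target rule, take also the normal that points into its half-plane if its output is $b$, and out of it otherwise.

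Let $P$ be an example outside $H$. Let $P_1,P_2$ be the nearest points of $H$ on the two tangent rays from $P$. These are vertices, possibly equal.

- If their colors differ, some edge visible from $P$ joins different colors, and its normal separates $P$ from $H$.
- If their colors agree, consider the earlier of the target rules that capture $P$ and $P_1$. Its line separates $P$ from both $P_1$ and $P_2$. Since $H$ lies in the cone with apex $P$ spanned by $P_1$ and $P_2$, the chosen normal of that line separates $P$ from $H$.

This proves the claim, and with it the following.

**Theorem 5** *If a planar sample is consistent with a list of $r$ half-planes having $k$ alternations, then **PeelDLM** returns a consistent list of at most $3r(k+2)=O(r^2)$ half-planes in polynomial time. By the VC bound of Blumer et al. (1989), such lists are properly PAC learnable.*

## 7. Comparison with Other Results

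### 7.1 Comparison with Results on Votes

Lee, Bartlett and Williamson (1996) agnostically learn one-hidden-layer networks of bounded fan-in, in time polynomial in a bound on the output weights. Theorem 2 needs no such bound. This matters for decision lists, whose usual weights grow exponentially.

Mannor and Meir (2002) give geometric conditions under which half-spaces are weak learners. Alon et al. (2023) study which samples can be fitted by boosting a fixed class. Theorem 1 gives an inverse-polynomial advantage for every polyhedral target, even when the two classes are exponentially close relative to the diameter of the data.

Froese and Hertrich (2023) prove that exactly fitting a two-layer network of prescribed width is NP-hard in the plane. Corollary 3 is compatible with this, since it concerns classification and allows a larger width.

The norm of Section 3.2 is the variation with respect to half-spaces of Barron (1992), and Equation 2 is a standard Hermite computation. Esfandiari and Hajiaghayi (2027) bound the weight of products of half-spaces in terms of complex exponentials, whereas a proper learner needs half-spaces as the basis. **BuildVote** assembles known ideas: projected online gradient steps (Zinkevich, 2003), their use for agnostic boosting (Brukhim et al., 2020),and the random threshold of Kalai et al. (2008).

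### 7.2 Comparison with Results on Decision Lists

Hancock et al. (1996) show that the shortest consistent list is hard to approximate when the number of Boolean attributes grows. Theorem 4 holds in fixed dimension and lets the learner use every ball. It also tolerates errors, which is what turns a statement about size into one about PAC learning.

Our tree of circuits follows the self-improvement idea of that paper. Section 5.1 is only a tool. It draws on the use of dispersers by Umans (1999) and of perfect hashing inside monotone circuits by Marx (2013).

**PeelDLM** combines the nested closures of Helmbold, Sloan and Warmuth (1990) with covering by circular arcs, as in Edelsbrunner and Preparata (1988). Our addition is the bound on the number of rules in each phase.

## 8. Conclusion and Open Problems

In fixed dimension, and with inputs of bounded precision, moving from decision lists to votes is worthwhile even when the data come from a decision list. A sparse vote can be found in polynomial time and carries a sample compression guarantee for asymmetrical losses. Unless NP = RP, a short list of balls cannot be found in polynomial time once there are three dimensions.

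Two cases of proper learning for lists remain open: balls in the plane and half-spaces in three dimensions. We also do not know whether the hardness persists at a constant error rate. On the positive side, the degree of our bounds grows with the dimension. Reducing it for the special case of decision list targets would be the next step toward a practical algorithm.
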